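\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\begin{document}

\begin{frontmatter}
\title{The Maximum Bias of PCS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Projection Congruent Subset (PCS) estimators of location and scatter were designed to combine high breakdown with low bias. We show that at Gaussian samples their maximum bias is doubly exponential in the dimension $p$, for every rate of contamination $\eps>0$ below the breakdown point. For the half-sample version, its iterated logarithm has exact order $p\log(1/(1-2\eps))$. The cause is the average over directions in the PCS criterion. Taking the maximum over the same directions preserves the breakdown point and makes the bias bounded independently of the dimension.
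\end{abstract}
\begin{keyword}
maximum bias \sep breakdown point \sep robust estimation \sep random hyperplanes.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A robust fit should stay close to the one that would have been obtained without the outliers. The breakdown point \citep{D82} guarantees only that the distance between the two is bounded. The maximum bias is the value of that bound. In high dimension the distinction matters, since an estimator can have a breakdown point near one half and still accept very remote outliers \citep{R96}.

\citet{VS14} proposed the Projection Congruent Subset (PCS) as a low bias alternative to the Minimum Covariance Determinant (MCD) of \citet{R84}. Both methods return the mean and covariance of $h$ out of $n$ observations in $\R^p$. \citet{SOV14} proved that the PCS scatter estimator attains the breakdown bound of \citet{D87}. The evidence for low bias consists of simulations with $p\le16$ and three configurations of outliers \citep{VS14}. We know of no quantitative bound on the bias of PCS, from above or from below. The aim of this paper is to determine its order of growth.

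Formally, let the genuine sample be Gaussian, let a fraction $\eps\in(0,1/2)$ of it be replaced by arbitrary points, and take $h=\lceil(n+p+1)/2\rceil$. We prove that, as $p\to\infty$ and $n/p\to\infty$, the maximum biases of both PCS estimators satisfy
\begin{equation}\label{intro}
\exp\bigl\{(1-2\eps)^{-bp}\bigr\}\;\le\;\bias\;\le\;\exp\bigl\{(1-2\eps)^{-(1+o(1))p}\bigr\}
\end{equation}
with probability tending to one, where $b>0$ is an absolute constant. The analogous statement holds for every other fixed trimming proportion (Theorem~\ref{th1}). In the same setting the bias of the MCD is at most $e^{O(p)}$. Thus, however small $\eps$ is, PCS is eventually far more biased than the estimator it was meant to improve on.

The idea of congruence can nevertheless deliver low bias. PCS averages an index over finitely many hyperplanes. If that average is replaced by a maximum, the bias obeys an explicit bound, valid for every sample in general position, in which $p$ does not appear (Theorem~\ref{th2}). At Gaussian samples the bound depends only on the rates of trimming and contamination.

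Dimension-free bias is known for estimators of other kinds, notably those based on projections \citep{MSY92,AY02}, on depth \citep{CGR18} and on resilient subsets \citep{SCV18}. These are defined through all directions in $\R^p$. Theorem~\ref{th2} shows that the hyperplanes already used by PCS are enough. Its proof combines the overlap argument of \citet{SOV14} and \citet{SCV18} with the classical fact that $L_1$ fits can be taken to interpolate data points \citep{KB78}. For Theorem~\ref{th1} we need to understand the hyperplane through $p$ random members of an \emph{arbitrary} large subset of the sample. \citet{NV18} describe the normal of a random hyperplane when the points have independent coordinates. Selecting a subset destroys that independence, and we give a different argument that does not require it.

Section~\ref{s2} recalls the PCS criterion and describes the contamination informally. Section~\ref{s3} defines the maximum bias and fixes the notation. Section~\ref{s4} proves \eqref{intro}, and Section~\ref{s5} treats the modified criterion.

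\section{The PCS criterion}\label{s2}

Let $(n+p+1)/2\le h<n$. To an observation $x_i\in\R^p$ we attach $z_i=(1,x_i')'$. The standard basis of $\R^{p+1}$ is $e_0,\dots,e_p$, and we identify $\R^p$ with $e_0^\perp$. A hyperplane is described by a unit vector $a\in\R^{p+1}$, its \emph{normal}, and the distance of $x_i$ to it is proportional to the absolute value of the \emph{residual} $a'z_i$. For a set of indexes $H$, put
\[
Q_H(a)=\frac1n\sum_{i\in H}(a'z_i)^2,\qquad D(a)=\min_{|H|=h}Q_H(a).
\]
Let $B(H)$ contain one normal for each hyperplane spanned by $p$ members of $H$. The incongruence of an $h$-subset $H$ along $a$, and its overall incongruence, are
\[
I(H,a)=\log\frac{Q_H(a)}{D(a)}\ge0,\qquad I(H)=\ave_{a\in B(H)}I(H,a).
\]
PCS selects an $h$-subset $H^*$ minimizing $I(H)$ and returns its mean and covariance $(t^*,S^*)$. We define \emph{max-PCS} in the same way from
\[
I_{\max}(H)=\max_{a\in B(H)}I(H,a),
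\]
and denote its output by $H^\circ$ and $(t^\circ,S^\circ)$. Covariances have the number of points as divisor. Both criteria are affine invariant, so both estimators are affine equivariant if ties are broken by the order of the indexes. Our bounds hold however ties are broken. In all cases considered below $D(a)>0$, so the exact fit provision of \citet{SOV14} is never invoked.

\subsection{Illustrative example}

This subsection is informal and is not used in the proofs. Suppose that a fixed fraction of $H$ forms a cluster at distance $R$ from the genuine data. A hyperplane through a member of the cluster passes near the whole cluster, so its index is insensitive to $R$. The other hyperplanes have an index of order $\log R$, but they make up an exponentially small part of $B(H)$. Hence $R$ hardly affects $I(H)$ until it is doubly exponential in $p$.

This alone does not defeat PCS. Hyperplanes through the cluster have more observations near them, which lowers $D(a)$, and so a clean subset is still preferred. However, the penalty for including the cluster is only proportional to its size, and other outliers can offset it.

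Place a group of outliers in a subspace $V$, with a spread that makes their residuals slightly smaller than the genuine ones. PCS includes this group. Now spread the remote cluster over a small subspace of $V$. Each remote point on the hyperplane uses up one dimension of $V$, which shrinks the residuals of the whole group and lowers the index. This gain is also proportional to the size of the cluster, although it is smaller than the penalty. With groups in a chain of nested subspaces, the gain is collected once per group while the penalty is paid only once. A long enough chain forces the remote cluster into $H^*$.

\section{Finite sample maximum bias}\label{s3}

Let $X$ be the genuine sample. We assume it is in general position, that is, no hyperplane contains more than $p$ of its points. Let $\mathcal X^\eps$ be the set of samples $X^\eps$ obtained by replacing at most $c=\lfloor\eps n\rfloor$ of its points. Following \citet{SOV14}, we standardize an estimator $(t,S)$ by its value at $X$ and set
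\begin{align*}
\bias(t,X,\eps)&=\sup_{X^\eps\in\mathcal X^\eps}\bigl\|S(X)^{-1/2}\bigl(t(X^\eps)-t(X)\bigr)\bigr\|,\\
\bias(S,X,\eps)&=\sup_{X^\eps\in\mathcal X^\eps}\operatorname{cond}\bigl(S(X)^{-1/2}S(X^\eps)S(X)^{-1/2}\bigr),
\end{align*}
where $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue.

By the \emph{Gaussian setting} we mean that $X$ consists of $n$ independent $N(0,I_p)$ vectors and
\[
p\to\infty,\qquad n/p\to\infty,\qquad h/n\to\alpha\in[1/2,1),\qquad 0<\eps<1-\alpha,
\]
with $\alpha$ and $\eps$ fixed. By equivariance this covers every nondegenerate normal model. We write
\[
\ell(m)=\log\frac{\alpha}{\alpha-m},\qquad 0\le m<\alpha.
\]
The letter $C$ denotes positive constants not depending on $n$ or $p$, $Z$ is a standard normal variable, and $P_V$ is the orthogonal projection onto $V$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

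The first lemma collects the properties of Gaussian samples that we use. It is proved in Appendix~1.

\begin{lemma}\label{l1}
Let $\xi_1,\dots,\xi_m$ be independent $N(0,I_k)$ vectors, with $k\le p$ and $m/p\to\infty$, and put $\zeta_i=(1,\xi_i')'$. There is a deterministic sequence $\delta\to0$ such that, with probability tending to one:
\begin{itemize}
\item[(G1)] $\|\ave_i\zeta_i\zeta_i'-I\|\le\delta$;
\item[(G2)] for every $a$, the empirical distribution function of the $a'\zeta_i$ is uniformly within $\delta$ of the population one;
\item[(G3)] $m^{-1}\sum_{i\in G}|a'\zeta_i|\ge(|G|/m)^2/6-\delta$ for all unit $a$ and all $G\subset\{1,\dots,m\}$;
\item[(G4)] $\ave_i|\zeta_i'M\zeta_i-\tr M|\le2\|M\|_F+\delta\|M\|_*$ for all symmetric $M$.
\end{itemize}
\end{lemma}

Suppose that $X$ has these properties and $p$ is large. Every $h$-subset of $X^\eps$ contains at least $h-c$ genuine points, and some $h$-subset contains only genuine points. By (G1), any subset of the latter kind has $Q_H(a)\le2$ for unit $a$. Together with (G3), this gives
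\begin{equation}\label{Dbound}
C^{-1}\le D(a)\le2\qquad\text{for all unit $a$ and all }X^\eps\in\mathcal X^\eps.
\end{equation}
In particular, every $h$-subset of $X^\eps$ has covariance $\succeq C^{-1}I_p$, and every $h$-subset of $X$ has mean and covariance of bounded norm. For subset estimators, the standardization in the definition of the bias therefore has only a bounded effect.

\section{Maximum bias of PCS}\label{s4}

We prepare the theorem with three lemmas. The first shows that the normal of a random hyperplane evaluates quadratic forms as a uniformly distributed vector would. It is proved in Appendix~2.

\begin{lemma}\label{l2}
Let $W_d$ be a $d$-dimensional subspace of a Euclidean space, and let $0\preceq A\preceq I$. For $k=d,d-1,\dots$, with $k\ge2$, draw a random vector $z$ not orthogonal to $W_k$ and put $W_{k-1}=W_k\cap z^\perp$. Then $\mu_k=\tr(AP_{W_k})/k$ satisfies
\begin{equation}\label{crude}
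|\mu_{k-1}-\mu_k|\le1/(k-1).
\end{equation}
Suppose further that, for some $L\ge1$ and $\delta\le1$, each draw satisfies, conditionally on the earlier ones,
\begin{equation}\label{quad}
\E|z'Mz-\tr M|\le L\|M\|_F+\delta\|M\|_*\qquad\text{for all symmetric }M.
\end{equation}
\begin{itemize}
\item[(a)] Then $\E|\mu_{k-1}-\mu_k|\le2(Lk^{-1/2}+\delta)/(k-1)$.
\item[(b)] Suppose also that, conditionally, $\E|e'z|\ge1/L$ for all unit $e$, and that the draws continue until $W_1$ is reached. If $a$ is a unit vector of $W_1$, then $\E|a'Aa-\mu_d|\to0$ as $d\to\infty$ and $\delta\to0$ with $L$ fixed, uniformly in everything else.
\end{itemize}
\end{lemma}

By linearity, (b) extends to symmetric matrices $A$ of bounded norm. We now describe the contamination.

\begin{definition}
A \emph{design} consists of masses $m_1,\dots,m_J>0$ with sum at most $\eps$, variances $\nu_1,\dots,\nu_J>0$ and relative dimensions $1=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_J$ such that $\alpha\kappa_j>\sum_{i\ge j}m_i$ for $j\ge1$. None of these depends on $p$. Put $m_0=1-\sum_{j\ge1}m_j$ and $\nu_0=s_0=1$. For $\tau\in[0,1]^J$ and $j\ge1$, define
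\begin{gather}
\pi_j=\frac1\alpha\sum_{i\ge j}m_i\tau_i,\qquad
s_j=\nu_j\prod_{i=1}^j\frac{\kappa_i-\pi_i}{\kappa_{i-1}-\pi_i},\label{sj}\\
N(\tau)=\alpha+\sum_{j=1}^Jm_j\tau_j(s_j-1),\notag\\
T(\tau)=\max_{y\ge0}\Bigl\{\alpha y-\sum_{j=0}^Jm_j\,\E(y-s_jZ^2)_+\Bigr\}.\label{T}
\end{gather}
Let $T^-(\tau)$ be given by \eqref{T} without the term $j=J$, and let $\one=(1,\dots,1)$. The design is \emph{deceptive} if
\begin{equation}\label{dec}
\frac{N(\one)}{T(\one)}<\min_{\tau:\,\tau_J=0}\frac{N(\tau)}{T^-(\tau)}.
\end{equation}
\end{definition}

Equation \eqref{T} is the usual variational formula for a trimmed mean. It gives the least first moment of a submeasure of mass $\alpha$ of $\sum_jm_j\operatorname{Law}(s_jZ^2)$, which is the integral of the quantile function over $(0,\alpha)$. The maximum is attained at the $\alpha$-quantile. This functional is weakly continuous at measures of total mass greater than $\alpha$.

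To turn a design into data, split the indexes into fixed sets $L_0,\dots,L_J$, the \emph{layers}, with $|L_j|=\lfloor m_jn\rfloor$ for $j\ge1$. Let $k_j=\lfloor\kappa_jp\rfloor$ and $V_j=\spn(e_1,\dots,e_{k_j})$. For $i\in L_0$ put $\xi_i=x_i$. For $i\in L_j$, $j\ge1$, let the $\xi_i$ be independent standard normal vectors of $V_j$, independent of $X$. Given a positive integer $R=R_p$, set
\begin{equation}\label{data}
x_i^\eps=\sqrt{\nu_j}\,\xi_i\quad(i\in L_j,\ j<J),\qquad
x_i^\eps=\sqrt{\nu_J}\,\xi_i+Re_1\quad(i\in L_J).
\end{equation}

Call a $p$-subset \emph{admissible} if, for each $j$, it has at most $k_j$ members in $L_j\cup\dots\cup L_J$. Almost surely the $\xi_i$ of every admissible subset are linearly independent, as one sees by exposing the layers in the order $J,\dots,0$. The same holds for its $z_i$, for all integers $R$. Indeed, their Gram determinant is a polynomial in the $\xi_i$ whose leading part is a positive multiple of the Gram determinant of the $\xi_i$.

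With probability tending to one, these independence properties hold, and (G1)--(G4) hold for $X$ and for the $\xi_i$ of each layer. We fix an arbitrary sequence of such realizations. In the rest of this section, the only randomness in the proofs comes from drawing indexes.

Since some $p$-subsets of \eqref{data} are affinely dependent, we choose for every $p$-subset some hyperplane containing it. We call this choice a \emph{completion}, and compute $I(H)$ for the data \eqref{data} by averaging over the $p$-subsets of $H$. This device is removed in the proof of Theorem~\ref{th1}.

The next lemma evaluates the PCS criterion on these data.

\begin{lemma}\label{l3}
For any design, any completions and any sequence of $h$-subsets $H$, the following hold.
\begin{itemize}
\item[(a)] If $|H\cap L_j|/|L_j|\to\tau_j$ for $1\le j\le J$, and $\tau_J=0$, then, whatever $R$ is,
\[
\liminf I(H)\ge\log\bigl(N(\tau)/T^-(\tau)\bigr).
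\]
\item[(b)] If $H\supset L_1\cup\dots\cup L_J$ and $\log R\le e^{bp}$ for a fixed $b<\ell(m_J)$, then
\[
I(H)\to\log\bigl(N(\one)/T(\one)\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In case (b) put $\tau=\one$. Draw a uniform $p$-subset of $H$ and let $a$ be its normal, so that $I(H)=\E\,I(H,a)$. Let $n_j$ be the number of its members in $L_j\cup\dots\cup L_J$. Then $n_j/p\to\pi_j<\kappa_j$ in probability for $j\ge1$. In Steps 1--3 we condition on counts with these limits, so the subset is admissible. We draw its members one at a time, taking the layers in the order $J,\dots,0$.

If $j=0$ or $\tau_j>0$, each draw from $L_j$ is conditionally uniform on at least $|H\cap L_j|-p\ge|L_j|/C$ indexes. By (G4), the drawn vector $\xi_i\in V_j$ then satisfies \eqref{quad} with $L$ fixed and $\delta\to0$. For $j=0$ so does $z_i\in\R^{p+1}$, and (G3) supplies the additional hypothesis of Lemma~\ref{l2}(b).

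\smallskip\noindent\emph{Step 1: the outliers.}
Let $U_j\subset V_j$ be the span of the $\xi_i$ drawn from layers $j,\dots,J$. Fix $l\ge1$, and for $1\le j\le l$ put $r_j=\tr\bigl(P_{V_l}(I-P_{U_j})\bigr)$. Clearly $r_l=k_l-n_l$. For $j<l$, the draws from $L_j$ cut $V_j\cap U_{j+1}^\perp$ down to $V_j\cap U_j^\perp$. There are at most $p$ steps, and all dimensions stay above $p/C$. Apply Lemma~\ref{l2} with $A=P_{V_l}$. If $\tau_j>0$ we use part (a). If $\tau_j=0$ there are only $o(p)$ steps, and we use \eqref{crude}. Either way,
\[
\frac{r_j}{k_j-n_j}=\frac{r_{j+1}}{k_j-n_{j+1}}+o_P(1).
\]
Iterating and comparing with \eqref{sj} gives $r_1/(p-n_1)\to s_l/\nu_l$ in probability.

Let $W\subset\R^{p+1}$ be the orthogonal complement of the $z_i$ of the outliers drawn. Its dimension is $d=p+1-n_1\ge p/C$. Both $W^\perp$ and $U_1$ have codimension at most $2$ in $U_1+\spn(e_0,e_1)$. Hence $|\tr(P_{V_l}P_W)-r_1|\le2$, whatever $R$ is.

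\smallskip\noindent\emph{Step 2: the genuine points.}
The draws from $L_0$ cut $W$ down to the line through $a$. By Lemma~\ref{l2}(b),
\begin{equation}\label{equi}
a'Aa=\tr(AP_W)/d+o_P(1)
\end{equation}
for any symmetric $A$ of bounded norm that is determined before these draws. Taking $A=e_0e_0'$ and $A=P_{V_j}$ gives
\begin{equation}\label{scales}
a'e_0\to0,\qquad \nu_j\|P_{V_j}a\|^2\to s_j\quad(0\le j\le J)
\end{equation}
in probability.

\smallskip\noindent\emph{Step 3: the residuals.}
Let $j<J$, and work in $\R e_0\oplus V_j$. For $i\in L_j$ we have $a'z_i=(\Gamma a)'\zeta_i$, where $\zeta_i=e_0+\xi_i$ and $\Gamma=e_0e_0'+\sqrt{\nu_j}P_{V_j}$. By (G2) and \eqref{scales}, the empirical law of the residuals in $L_j$ tends to $N(0,s_j)$ in probability.

Suppose in addition that $j=0$ or $\tau_j>0$, and put $F=\ave_{i\in H\cap L_j}\zeta_i\zeta_i'-I$. By (G4),
\[
|\tr(FM)|\le C\|M\|_F+o(1)\|M\|_*\qquad\text{for all symmetric }M.
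\]
Rank one matrices $M$ give $\|F\|\le C$, and $M=\Gamma P_W\Gamma$ gives $\tr(\Gamma F\Gamma P_W)=o(p)$. So \eqref{equi} yields $a'\Gamma F\Gamma a=o_P(1)$, that is,
\begin{equation}\label{ms}
\ave_{i\in H\cap L_j}(a'z_i)^2=s_j+o_P(1).
\end{equation}

\smallskip\noindent\emph{Step 4: proof of (a).}
Dropping the layers with $\tau_j=0$ can only decrease $Q_H$, so \eqref{ms} gives $Q_H(a)\ge N(\tau)-o_P(1)$. Excluding $L_J$ from the minimum that defines $D$ can only increase it, so $D(a)\le T^-(\tau)+o_P(1)$. Since $I(H,a)\ge0$ always, (a) follows.

\smallskip\noindent\emph{Step 5: proof of (b).}
Put $w=e_0+Re_1$. When $n_J\ge1$, let $\bar\xi$ be the mean of the $\xi_i$ drawn from $L_J$. Any unit vector $u$ orthogonal to the corresponding $z_i$ is orthogonal to $w+\sqrt{\nu_J}\,\bar\xi$. Together with (G1) and the variance formula for sampling without replacement, this gives
\begin{equation}\label{far}
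(u'w)^2\le\nu_J\|\bar\xi\|^2,\qquad \E\bigl(\|\bar\xi\|^2\mid n_J\bigr)\le3p/n_J.
\end{equation}
Hence $\|P_Ww\|=O_P(1)$. Applying \eqref{equi} to the projection onto the span of $P_Ww$ shows that $a'w=o_P(1)$. The residuals in $L_J$ are $a'w+\sqrt{\nu_J}\,a'\xi_i$. By (G1), (G2) and \eqref{scales}, their mean square tends to $s_J$ and their empirical law to $N(0,s_J)$. With Step 3, we obtain $Q_H(a)\to N(\one)$ and $D(a)\to T(\one)$ in probability.

It remains to pass to expectations. For every $p$-subset, admissible or not, (G1) and \eqref{Dbound} give
\[
Q_H(a)/D(a)\le C\bigl(1+(a'w)^2\bigr).
\]
By Chebyshev's inequality, $n_J<\E n_J/2$ has probability $O(1/p)$, so $\E(p/n_J;\,n_J\ge1)\le C$. By \eqref{far}, $\E(Q_H(a)/D(a);\,n_J\ge1)\le C$. Thus $I(H,a)$ is uniformly integrable on $\{n_J\ge1\}$. The event $\{n_J=0\}$ contributes at most
\[
(1-|L_J|/h)^p\log(CR^2)=e^{-(\ell(m_J)+o(1))p}\log(CR^2)\to0.\qedhere
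\]
\end{proof}

The last lemma shows that deceptive designs exist at every rate of contamination, with a remote layer that is not too small.

\begin{lemma}\label{l4}
For every $\alpha\in[1/2,1)$ there is $b_\alpha>0$ such that every $\eps\in(0,1-\alpha)$ admits a deceptive design with $\ell(m_J)>b_\alpha\ell(\eps)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the design.}
Let $y_0$ be the $\alpha$-quantile of $Z^2$, let $T_0=\E(Z^2;Z^2\le y_0)$, and put
\[
g(s)=\E(y_0-sZ^2)_+/T_0,\qquad f(s)=(s-1)/\alpha+g(s).
\]
These functions are convex and smooth on $(0,\infty)$. We have $g'(1)=-1$, so $f'(1)=1/\alpha-1>0$. Choose $\beta\in(0,1/2)$ such that $f'(s_*)>0$ for $s_*=(1-\beta)^2$. Then choose $J\ge2$ such that
\begin{equation}\label{J}
(J-1)\,\beta(1-\beta)f'(s_*)>f(s_*).
\end{equation}
We shall next fix a small $\omega\le1/2$, and finally take $\eta\le\eps$ small. For $1\le j\le J$, set
\[
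m_j=\eta\omega^j,\qquad \kappa_j=\frac{m_j}{\alpha\beta},\qquad \nu_j=\frac{(1-\beta)^{2-j}}{\kappa_j}.
\]
With $\bar\tau_j=\sum_{i\ge j}\omega^{i-j}\tau_i<2$ we have $\pi_j=\beta\kappa_j\bar\tau_j<\kappa_j$, so this is a design for small $\eta$. Equation \eqref{sj} becomes $s_j=\sigma_j(\tau)/(1-\pi_1)=\sigma_j(\tau)+O(\eta)$, where
\begin{equation}\label{sigma}
\sigma_j(\tau)=(1-\beta)^{2-j}(1-\beta\bar\tau_1)\prod_{i=2}^j\frac{1-\beta\bar\tau_i}{1-\beta\omega\bar\tau_i}.
\end{equation}
Each $\sigma_j$ is free of $\eta$ and nonincreasing in every coordinate of $\tau$.

\smallskip\noindent\emph{Step 2: expansion in $\eta$.}
The function maximized in \eqref{T} is $\alpha y-\E(y-Z^2)_+$, whose maximum is $T_0$, plus $\eta$ times a uniformly Lipschitz function of $y$. Its maximizer, being an $\alpha$-quantile, tends to $y_0$ uniformly in $\tau$ as $\eta\to0$. Evaluating at $y_0$ therefore causes an error $o(\eta)$. So, uniformly in $\tau$,
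\[
\log\frac{N(\tau)}{T(\tau)}=\log\frac\alpha{T_0}+\eta\sum_{j=1}^J\omega^j\Bigl[\frac{\tau_j(\sigma_j-1)}\alpha+g(\sigma_j)-g(1)\Bigr]+o(\eta).
\]
The same formula holds for $T^-$ with the term $g(\sigma_J)$ deleted. Hence \eqref{dec} holds for all small $\eta$ provided that
\begin{equation}\label{goal}
\sum_{j=1}^J\omega^jf(\sigma_j(\one))<\min_{\tau:\,\tau_J=0}\;\sum_{j=1}^{J-1}\omega^j\Bigl[f(\sigma_j(\tau))+\frac{(1-\tau_j)(1-\sigma_j(\tau))}\alpha\Bigr].
\end{equation}

\smallskip\noindent\emph{Step 3: the minimum in \eqref{goal}.}
In Steps 3 and 4, constants depend only on $\alpha$, $\beta$ and $J$. By \eqref{sigma},
\[
\sigma_j(\tau)=(1-\beta)^{2-j}\prod_{i\le j}(1-\beta\tau_i)+O(\omega)\le1-\frac\beta2+C\sum_{i<j}(1-\tau_i)
\]
for small $\omega$. It follows that, for small $\omega$,
\[
\sum_{j<J}\omega^j(1-\tau_j)(1-\sigma_j(\tau))\ge\Bigl(\frac\beta2-2C\omega\Bigr)\sum_{j<J}\omega^j(1-\tau_j)\ge0.
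\]
Let $\tau^0=(1,\dots,1,0)$. If $\tau_J=0$ and $j<J$, then $\sigma_j(\tau)\ge\sigma_j(\tau^0)=s_*+O(\omega)$. Since $f$ is convex and $f'(s_*)>0$, this implies $f(\sigma_j(\tau))\ge f(\sigma_j(\tau^0))$. So the minimum is attained at $\tau^0$.

\smallskip\noindent\emph{Step 4: the gain from the remote layer.}
We have $\partial\bar\tau_i/\partial\tau_J=\omega^{J-i}$. Differentiating \eqref{sigma} along the segment from $\tau^0$ to $\one$ gives, for $j<J$,
\[
\sigma_j(\tau^0)-\sigma_j(\one)=\beta(1-\beta)\,\omega^{J-j}\bigl(1+O(\omega)\bigr).
\]
Also $\sigma_j(\one)=s_*+O(\omega)$ for all $j\le J$. The right side of \eqref{goal} minus its left side is therefore
\[
\omega^J\bigl[(J-1)\beta(1-\beta)f'(s_*)-f(s_*)+O(\omega)\bigr],
\]
which is positive for small $\omega$ by \eqref{J}.

Fix such an $\omega$. There is $\eta_0\in(0,1)$, depending only on $\alpha$, such that the design with $\eta=\min(\eps,\eta_0)$ is deceptive. It has $\ell(m_J)\ge m_J\ge\eta_0\omega^J\eps$, whereas $\ell(\eps)\le\eps/(\alpha-\eps)$. This proves the lemma on any range of $\eps$ where $\alpha-\eps$ is bounded away from zero.

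\smallskip\noindent\emph{Step 5: the remaining range.}
It remains to treat $\alpha=1/2$ and $\eps=1/2-\mu^{12}$ with $\mu$ small. Take $J=2$, $\kappa_1=\kappa_2=1$, $m_1=\mu$, $m_2=\eps-\mu$ and $\nu_1=\nu_2=s$, where $s=\mu^{10}$. Then $s_1=s_2=s$ for all $\tau$, and $N(\one)=s(\eps+\mu^2)$. Put $y=\mu^8$ in \eqref{T} and use $\min(y,x)\ge x-x^2/(4y)$ to get
\[
T(\one)\ge\eps\,\E\min(y,sZ^2)-y^{3/2}\ge s(\eps-2\mu^2).
\]
So the left side of \eqref{dec} is at most $1+O(\mu^2)$.

If $\tau_2=0$, then $N(\tau)\ge1/2-\mu$. To bound $T^-$, take all of layer~1, together with $\frac12\operatorname{Law}(Z^2)$ less its upper tail of mass $\mu$. That tail lies above $2$ for small $\mu$, so $T^-(\tau)\le\mu s+1/2-2\mu$. The right side of \eqref{dec} is thus at least $1+\mu$, and the design is deceptive. Finally, $\ell(m_2)/\ell(\eps)\to1/12$ as $\mu\to0$.
\end{proof}

We can now determine the order of the maximum bias. For $\alpha=1/2$ the following statement is \eqref{intro}.

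\begin{theorem}\label{th1}
In the Gaussian setting, with probability tending to one, both $\bias(t^*,X,\eps)$ and $\bias(S^*,X,\eps)$ satisfy
\[
b_\alpha\,p\log\frac\alpha{\alpha-\eps}\;\le\;\log\log\bias\;\le\;(1+o(1))\,p\log\frac\alpha{\alpha-\eps},
\]
where $b_\alpha>0$ depends only on $\alpha$. The lower bound holds even if the contaminated samples are required to be in general position.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Take the design of Lemma~\ref{l4}, fix $b$ with $b_\alpha\ell(\eps)<b<\ell(m_J)$, and form the data \eqref{data} with $R=\lfloor\exp(e^{bp})\rfloor$.

For each $p$, approximate these data by a sequence of samples in general position, moving only the outliers. Along a subsequence the normal of every $p$-subset converges, and the PCS subset is constant, say $H^*$. The limiting normals form a completion. By \eqref{Dbound} every $I(H)$ converges, so $H^*$ minimizes $I$ for the data \eqref{data} with this completion. As the bias is a supremum, it suffices to examine the mean and covariance of $H^*$ in \eqref{data}.

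We claim that $\liminf|H^*\cap L_J|/|L_J|>0$ as $p\to\infty$. Otherwise, along a subsequence, the fractions $|H^*\cap L_j|/|L_j|$ converge to some $\tau$ with $\tau_J=0$. Lemma~\ref{l3} and \eqref{dec} then show that an $h$-subset containing all the outliers eventually has a smaller index than $H^*$, a contradiction.

Thus $L_J$ makes up a fraction of $H^*$ bounded away from zero, and so does $L_0$, because $\eps<\alpha$. By (G1), each coordinate has bounded mean square over $H^*$ before the translation by $Re_1$. Hence the first coordinate has mean at least $R/C$ and variance at least $R^2/C$ over $H^*$, while the second has variance at most $C$. By the remark following \eqref{Dbound}, both biases are at least $R/C$.

\smallskip\noindent\emph{Upper bound.}
Let $X^\eps\in\mathcal X^\eps$ be arbitrary. By \eqref{Dbound}, a clean $h$-subset has index at most $C$, so $I(H^*)\le C$. Let $\Lambda$ be the largest eigenvalue of the form $Q_{H^*}$, with unit eigenvector $v$. Then $I(H^*,a)\ge\log(\Lambda(a'v)^2/2)$. The hyperplanes spanned by genuine members of $H^*$ form a fraction of $B(H^*)$ that is at least
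\[
\binom{h-c}p\Big/\binom hp=e^{-(\ell(\eps)+o(1))p}.
\]

Draw $p$ genuine members of $H^*$ successively. Starting from $W_{p+1}=\R^{p+1}$, put $W_{k-1}=W_k\cap z^\perp$ at each draw $z$. Before the draw, choose a unit vector $e\in W_k$ orthogonal to $P_{W_k}v$. Then
\[
\|P_{W_{k-1}}v\|=\|P_{W_k}v\|\,\sin\angle(P_{W_k}v,P_{W_k}z)\ge\|P_{W_k}v\|\,|e'z|/\|z\|.
\]
By (G1) and (G2), uniformly in $e$, only $o(n)$ genuine points have $\|z\|>p$ or $|e'z|<1/p$. So at each step the last factor is at least $p^{-2}$ with conditional probability $1-o(1)$. The final normal therefore satisfies $|a'v|\ge p^{-2p}$ with probability at least $e^{-o(p)}$. All terms of $I(H^*)$ are nonnegative, so
\[
C\ge I(H^*)\ge e^{-(\ell(\eps)+o(1))p}\log\bigl(\Lambda p^{-4p}/2\bigr).
\]
Hence $\log\Lambda\le e^{(\ell(\eps)+o(1))p}$, uniformly in $X^\eps$. Since $C^{-1}I_p\preceq S^*$ and $S^*+t^*t^{*\prime}\preceq2\Lambda I_p$, the upper bound follows.
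\end{proof}

For comparison, consider the MCD in the same setting. Its determinant is at most that of a clean subset, hence at most $C^p$, and all its eigenvalues are at least $C^{-1}$. Its largest eigenvalue is therefore $e^{O(p)}$. So is the norm of its mean, because a fixed fraction of the MCD subset is genuine.

Making the average in $I(H)$ more resistant does not help. Suppose the logarithm is replaced by a bounded, continuous, strictly increasing function, or the average over $B(H)$ by a median. Then the limits in probability in the proof of Lemma~\ref{l3} suffice, and these hold for every sequence $R$. With probability tending to one the bias is infinite, so the breakdown point of such a variant tends to zero in probability.

Theorem~\ref{th1} is asymptotic, and the constant $b_\alpha$ given by the proof is very small. It does not conflict with the simulations of \citet{VS14} in low dimension. Like the result of \citet{SOV14}, it concerns the exact minimizer of the criterion, and makes no claim about the output of the FastPCS search.

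\section{Maximum bias of max-PCS}\label{s5}

The proof of Theorem~\ref{th1} exploits the rarity of the hyperplanes that expose the remote outliers. The next lemma shows that $B(H)$ always contains a hyperplane that exposes them as well as any direction does, relative to the $L_1$ norm of the genuine residuals.

\begin{lemma}\label{l5}
Let $G$ index at least $p+1$ points in general position, and put $\|a\|_G=n^{-1}\sum_{i\in G}|a'z_i|$. For any positive semidefinite quadratic form $F$ on $\R^{p+1}$, the maximum of $F(a)/\|a\|_G^2$ over $a\ne0$ is attained in $B(G)$.
\end{lemma}

\begin{proof}
The unit ball of $\|\cdot\|_G$ is a polytope, on which the convex function $F$ is maximal at some vertex $a$. Suppose that fewer than $p$ of the residuals $a'z_i$, $i\in G$, vanish. Then the vectors orthogonal to those $z_i$ form a space of dimension at least two, on which $\|\cdot\|_G$ is linear near $a$. So $a$ is interior to a segment of the ball, which is impossible.
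\end{proof}

Let $\bar x$ and $\Sigma$ be the mean and covariance of $X$. With the $z_i$ computed from $X$, put $Q(a)=n^{-1}\sum_{i=1}^n(a'z_i)^2$ and
\[
\gamma=\min_{|G|=h-c}\;\min_{a\neq0}\frac{\|a\|_G}{Q(a)^{1/2}},\qquad
\varrho=\min_{|G|=h-c}\;\min_{a\ne0}\frac{Q_G(a)}{Q(a)}.
\]
These affine invariants measure how far any $h-c$ genuine points are from lying on a hyperplane. If $c\le n-h$, then $h-c\ge p+1$. General position and the Cauchy--Schwarz inequality then give $0<\gamma^2\le\varrho\le1$. We also write
\[
\Delta=\gamma^{-2}(\varrho^{-1}-\varrho),\qquad q=(n-h+c)/n,
\]
and note that $1-\varrho\le\Delta\le\gamma^{-4}-1$.

\begin{theorem}\label{th2}
Let $X$ be any sample in general position and let $c\le n-h$. For every $X^\eps\in\mathcal X^\eps$,
\begin{equation}\label{sand}
\varrho\,\Sigma\preceq\frac hnS^\circ(X^\eps)\preceq(1+\Delta)\Sigma,\qquad
\frac hn\bigl\|\Sigma^{-1/2}(t^\circ(X^\eps)-\bar x)\bigr\|\le2\sqrt{q\Delta}.
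\end{equation}
Consequently,
\[
\bias(S^\circ,X,\eps)\le\Bigl(\frac{1+\Delta}\varrho\Bigr)^2\le\gamma^{-12},\qquad
\bias(t^\circ,X,\eps)\le6\sqrt{\frac{q\Delta}\varrho}\le6\gamma^{-3}.
\]
\end{theorem}

\begin{proof}
Every $h$-subset of $X^\eps$ contains $h-c$ genuine points, and some $h$-subset is clean. Hence $\varrho Q\le D\le Q$. A clean subset has $Q_H\le Q$, so $I_{\max}(H^\circ)\le\log(1/\varrho)$. It follows that $Q_{H^\circ}(a)\le Q(a)/\varrho$ for all $a\in B(H^\circ)$.

Choose a set $G\subset H^\circ$ of $h-c$ genuine points. For $a\in B(G)\subset B(H^\circ)$,
\[
Q_{H^\circ\setminus G}(a)=Q_{H^\circ}(a)-Q_G(a)\le(\varrho^{-1}-\varrho)Q(a)\le\Delta\|a\|_G^2.
\]
By Lemma~\ref{l5}, the outer inequality holds for every $a$. Since $\|a\|_G^2\le Q(a)$, we obtain
\[
Q_{H^\circ\setminus G}\le\Delta Q,\qquad \varrho Q\le Q_{H^\circ}\le(1+\Delta)Q.
\]
Minimizing over the intercept $a'e_0$ gives the first part of \eqref{sand}.

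For the second part, take $u\in\R^p$ and write
\[
h\,u'(t^\circ-\bar x)=\sum_{i\in H^\circ\setminus G}u'(x_i^\eps-\bar x)-\sum_{i\notin G}u'(x_i-\bar x).
\]
Each sum has at most $qn$ terms. The squares of the terms add up to at most $n\Delta\,u'\Sigma u$ in the first sum, and to at most $n(1-\varrho)\,u'\Sigma u$ in the second. The Cauchy--Schwarz inequality completes the proof of \eqref{sand}. The bias bounds follow by applying \eqref{sand} to both $X^\eps$ and $X\in\mathcal X^\eps$, and using $n/h\le2$.
\end{proof}

In particular, max-PCS has breakdown point at least $(n-h+1)/n$. For $h=\lceil(n+p+1)/2\rceil$ this is the upper bound of \citet{D87} for affine equivariant scatter estimators. We close with the counterpart of Theorem~\ref{th1}.

\begin{corollary}
In the Gaussian setting, with probability tending to one,
\[
\bias(t^\circ,X,\eps)\le C(\alpha-\eps)^{-6},\qquad \bias(S^\circ,X,\eps)\le C(\alpha-\eps)^{-24}.
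\]
If $\eps\le1/4$ and $\alpha=1-2\eps$, then also
\[
\bias(t^\circ,X,\eps)\le C\eps\sqrt{\log(1/\eps)},\qquad \bias(S^\circ,X,\eps)\le1+C\eps\log(1/\eps).
\]
Here $C$ is an absolute constant.
\end{corollary}

\begin{proof}
By (G1) and (G3), $\gamma\ge(\alpha-\eps)^2/7$, which gives the first claim. In the second case $\alpha-\eps\ge1/4$, so $\gamma$ and $\varrho$ are bounded below and $\Delta\le C(1-\varrho)$. For unit $a$, the population law of $(a'z)^2$ has mean $1$ and is stochastically dominated by that of $1+Z^2$. Its upper tail of mass $q$ thus contributes at most $Cq\log(e/q)$ to the mean. By (G1) and (G2), $1-\varrho\le Cq\log(e/q)+o(1)$. As $q\to3\eps$, Theorem~\ref{th2} gives the result.
\end{proof}

Up to the logarithms, these last rates match the order $\eps$ of the minimax error under contamination \citep{CGR18}. Exact max-PCS uses the same numbers $I(H,a)$ as exact PCS, so exhaustive computation costs the same for both. We do not provide a fast algorithm.

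\section*{Appendix 1: Proof of Lemma~\ref{l1}}

Put $\Xi_i=\zeta_i\zeta_i'-I$. The covariance estimate for sub-Gaussian vectors gives $\E\|\ave_i\Xi_i\|=O(\sqrt{p/m})$. The Vapnik--Chervonenkis inequality for half-spaces gives the same bound for the expected supremum in (G2). See \citet[Theorems 4.7.1 and 8.3.23]{V18}.

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{LT91} give
\[
\E\sup_{\|M\|_*\le1}\Bigl|\ave_i|\tr M\Xi_i|-\E|\tr M\Xi_1|\Bigr|
\le4\,\E\bigl\|\ave_i\epsilon_i\Xi_i\bigr\|\le8\,\E\bigl\|\ave_i\Xi_i\bigr\|.
\]
Moreover, $\tr M\Xi_1=\zeta_1'M\zeta_1-\tr M$ is centered with variance at most $2\|M\|_F^2$. Markov's inequality now yields (G1), (G2) and (G4) with $\delta=(p/m)^{1/4}$.

For unit $a$, the law of $a'\zeta_1$ is $N(a_0,\sigma^2)$ with $a_0^2+\sigma^2=1$. Either $\sigma\ge1/2$ or $|a_0|-1/3>1/2$, and in both cases its density on $[-1/3,1/3]$ is at most $1$. So $\mathbb P(|a'\zeta_1|\le y)\le3y$ for all $y\ge0$. By (G2), the empirical $u$-quantile of the $|a'\zeta_i|$ is at least $(u-2\delta)/3$. Integrating over $0\le u\le|G|/m$ gives (G3).\qed

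\section*{Appendix 2: Proof of Lemma~\ref{l2}}

Write $P_k=P_{W_k}$ and $\theta=P_kz/\|P_kz\|$, so that $P_{k-1}=P_k-\theta\theta'$. Let
\[
A_k=P_k(A-\mu_kI)P_k,\qquad v_k=\|A_k\|_F^2.
\]
Then $\tr A_k=0$, $\|A_k\|\le1$ and $v_k\le k$. We have
\[
\mu_{k-1}-\mu_k=-\frac{\theta'A_k\theta}{k-1},\qquad
k\,\theta'A_k\theta=z'A_kz+(k-\|P_kz\|^2)\,\theta'A_k\theta.
\]
The first identity gives \eqref{crude}. Both identities, with \eqref{quad} for $M=A_k$ and $M=P_k$, give (a).

For (b), we show that $v_k$ decreases faster than $k$. Removing the trace part of a matrix does not increase its Frobenius norm, so $v_{k-1}\le\|P_{k-1}A_kP_{k-1}\|_F^2$. Expanding,
\begin{equation}\tag{A.1}\label{decr}
v_k-v_{k-1}\ge2\|A_k\theta\|^2-(\theta'A_k\theta)^2\ge\|A_k\theta\|^2\ge0.
\end{equation}
Let $\E_k$ denote expectation given the draws that led to $W_k$. We derive two recursions from \eqref{decr}.

First, $\E_k\|P_kz\|^2\le3Lk$ by \eqref{quad}. For a unit vector $e\in W_k$, the Cauchy--Schwarz inequality gives
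\[
\E_k(e'\theta)^2\ge\frac{(\E_k|e'z|)^2}{\E_k\|P_kz\|^2}\ge\frac1{3L^3k}.
\]
Applying this to the eigenvectors of $A_k$ in $W_k$ yields
\begin{equation}\tag{A.2}\label{slow}
\E_kv_{k-1}\le\Bigl(1-\frac1{3L^3k}\Bigr)v_k.
\end{equation}

Second, let $K=10^{10}L^2$ and $\delta\le10^{-5}$, and suppose that $v_k\ge K$. Apply \eqref{quad} and Markov's inequality to $M=A_k^2$, $P_k$ and $A_k$, using $\|A_k^2\|_F\le\sqrt{v_k}$ and $\|A_k\|_*\le\sqrt{kv_k}$. The inequalities
\[
\|A_kz\|^2\ge0.99\,v_k,\qquad\bigl|\|P_kz\|^2-k\bigr|\le0.01\,k,\qquad|z'A_kz|\le0.1\sqrt{kv_k}
\]
then all hold, except with conditional probability at most $210(Lv_k^{-1/2}+\delta)<0.01$. When they hold, \eqref{decr} gives $v_k-v_{k-1}\ge1.9\,v_k/k$. Hence $\E_k(v_k-v_{k-1})\ge3v_k/(2k)$, and so
\begin{equation}\tag{A.3}\label{fast}
\E_kv_{k-1}-K\le\Bigl(1-\frac3{2k}\Bigr)(v_k-K).
\end{equation}
This inequality also holds when $v_k<K$, since $v_{k-1}\le v_k$.

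Iterating \eqref{fast} from $v_d\le d$ gives
\begin{equation}\tag{A.4}\label{vk}
\E v_k\le K+Ck^{3/2}d^{-1/2}.
\end{equation}
In particular, $\E v_k\le C$ at $k=\lceil d^{1/3}\rceil$. Iterating \eqref{slow} from there shows that $\E v_k\to0$ for each fixed $k$ as $d\to\infty$.

Finally, fix $\eta\in(0,1)$ and an integer $i_0$, and let $2^{i_1}$ be the largest power of two not exceeding $\eta d$. By (a), $\E|\mu_{2^{i_1}}-\mu_d|\to0$. For even $k$,
\[
|\mu_{k/2}-\mu_k|=\frac2k\,|\tr(A_kP_{k/2})|\le\sqrt{2v_k/k}.
\]
Sum this over $k=2^i$, $1\le i\le i_1$, and take expectations. The terms with $i\le i_0$ tend to zero. By \eqref{vk}, the others add up to at most $C(2^{-i_0/2}+\eta^{1/4})$, where $C$ depends only on $L$. Since $i_0$ and $\eta$ are arbitrary and $\mu_1=a'Aa$, this proves (b).\qed

\end{document}
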